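\documentclass[twoside]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}}{\qed}
\def\RR{{\mathbb R}}
\def\Sph{{\mathbb S}}
\def\HH{{\mathbb H}}
\def\BB{{\mathbb B}}
\def\EE{{\mathbb E}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\D{{\mathcal D}_\phi}
\def\tn{|\!|\!|}

\title{A short proof of Mhaskar's theorem on zonal function networks\\
with ReLU type activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mhaskar estimated the error of approximation on the sphere $\Sph^q$ by explicit networks $\sum_k a_k\phi(\x\cdot\x_k)$, for activation functions such as $\phi(t)=|t|$ whose ultraspherical coefficients alternate in sign.
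We give a short proof of his $L^p$ error estimate and his coefficient bound, for all $1\le p\le\infty$ and for all the activation functions and quadrature measures that he admits.
The proof rests on the three term recurrence relation and two textbook bounds for a single ultraspherical polynomial.
His theorem has a third assertion, about networks computed from samples.
We show that this assertion is false, already for $|t|$ on $\Sph^2$, and prove a replacement which is sharp in that case up to a logarithm.
\end{abstract}

\section{Introduction}

Fix a function $\phi$ on $[-1,1]$, the \emph{activation function}. Linear combinations of the functions $\x\mapsto\phi(\x\cdot\x_k)$, where $\x$ and the centers $\x_k$ lie on the unit sphere $\Sph^q\subset\RR^{q+1}$, are known as \emph{zonal function (ZF) networks}. By homogeneity, the study of shallow networks of rectified linear units (ReLU) on $\RR^q$ leads to the case $\phi(t)=|t|$; see \cite{bach,M}.

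The earlier theory of ZF networks \cite{mnw,zfquad} is designed for positive definite kernels. In \cite{M}, Mhaskar treated even functions $\phi$ whose ultraspherical coefficient of degree $2\ell$ behaves like $(-1)^\ell\ell^{-s}$, with $s>(q+1)/2$. His networks take the nodes of a quadrature formula of degree $4N$ as centers. With $r=s-(q-1)/2$, his main result \cite[Theorem~4.1]{M} makes three assertions.
\begin{enumerate}
\item[(i)] The network computed from the spherical harmonic coefficients of a smooth target has error $O(N^{-r})$ in $L^p$, for $1\le p\le\infty$.
\item[(ii)] The sum of the absolute values of its coefficients stays bounded as $N$ grows.
\item[(iii)] For $p=\infty$, the rate $N^{-r}$ persists if the spherical harmonic coefficients are computed from samples by a second quadrature formula.
\end{enumerate}

Our aim is to prove (i) and (ii) simply and in full generality, and to settle (iii). The idea is suggested by the fact that $t|t|$ is smoother than $|t|$. On alternating coefficients, the recurrence relation turns multiplication by $t$ into a first difference, and so gains one order of decay. Termwise estimation then gives a polynomial $Q_N$ of degree less than $N$ with
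\begin{equation}\label{idea}
|\phi(t)-Q_N(t)|\le cN^{1-r}(1+N|t|)^{-2}.
\end{equation}
The error of the network is the integral of $\phi(\x\cdot\y)$ against a measure which annihilates $Q_N(\x\cdot\y)$. So $\phi$ may be replaced by $\phi-Q_N$, and H\"older's inequality finishes the proof.

Assertion (iii) is not proved here, because it is false. For $\phi(t)=|t|$ on $\Sph^2$ it predicts the rate $N^{-2}$, whereas the error can exceed $cN^{-3/2}/\log N$. We prove instead the rate $N^{1/2-r}$, under a lower bound on the coefficients of $\phi$ which holds for the ReLU type functions of \cite{M}. We also show that the rate $N^{-r}$ is restored by using more centers.

Section~\ref{relsect} compares our argument with earlier ones. Section~\ref{prelsect} contains the definitions and Section~\ref{mainsect} the statements. Two lemmas are proved in Section~\ref{prepsect}, and the upper bounds are deduced from them in Section~\ref{proofsect}. The proof of (i) and (ii) consists of Sections~\ref{prepsect} and~\ref{proof1sect} alone. The counterexample to (iii) is in the Appendix.

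\section{Relation to other work}\label{relsect}

\begin{enumerate}
\item The only earlier proof of (i) and (ii) that we know is the one in \cite{M}; the ReLU case of the theorem is restated in the survey \cite[Section~8.2]{survey}. That proof imports a localization estimate for Jacobi kernels from \cite{locjacobi} and moves it to the equator by a quadratic transformation. It then sums over dyadic frequency blocks and dyadic bands on the sphere. It also imports the boundedness of a summability operator and a Marcinkiewicz--Zygmund inequality from \cite{fm}. We use none of these results, and our proof of (i) and (ii) has no dyadic decomposition.

\item The networks, and the observation that the high frequency part of $\phi(\x\cdot\y)$ concentrates near $\x\cdot\y=0$, are due to Mhaskar \cite{M}. Removing a polynomial from the kernel by exact quadrature is a device used in \cite{mnw,zfquad,M}.

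\item Reading multiplication by $1-t$ as a second difference of the coefficients is classical in the theory of multipliers (cf.\ \cite{strichartz,cs}). Our proof of \eqref{idea} adapts this idea to multiplication by $t$ and alternating coefficients. The estimate \eqref{Kest} below is well known (cf.\ \cite{locjacobi,px}). We include its proof, which takes a few lines by the same method, so that no localization theorem has to be assumed.

\item Sharp direct and inverse theorems for ReLU$^k$ networks with fixed centers are proved in \cite{lmx,lmsx}. They concern $L^2$ and $L^2$-based Sobolev norms, in which the signs of the coefficients of $\phi$ play no role.
\end{enumerate}

\section{Preliminaries}\label{prelsect}

\subsection{Notation on the sphere}

Let $q\ge1$ and $\lambda=(q-1)/2$. We write $\rho$ for the geodesic distance, $\BB(\x,\delta)$ for the closed cap of radius $\delta$ about $\x$, and $\mu^*$ for the surface measure, normalized to have mass $1$. (It is not normalized in \cite{M}. Dividing all measures by the area of $\Sph^q$ leaves the networks unchanged.) Measures are finite signed Borel measures. The norm of $L^p(|\nu|)$ is $\|\cdot\|_{\nu;p}$, and $\|\cdot\|_p=\|\cdot\|_{\mu^*;p}$. As usual, $1/p+1/p'=1$.

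The symbols $\Pi_n$ and $\HH_n$ stand for the spherical polynomials of degree at most $n$ and the spherical harmonics of degree $n$. We have $d_n:=\dim\HH_n\le c(n+1)^{2\lambda}$. Let $R_n$ be the orthogonal polynomial of degree $n$ for the weight $(1-t^2)^{q/2-1}$, with $R_n(1)=1$. By the addition formula, $d_nR_n(\x\cdot\y)$ is the reproducing kernel of $\HH_n$ \cite[Section~IV.2]{sw}. For $\psi\in C[-1,1]$, a measure $\nu$, and $g\in L^1$, put
$$
\hat\psi(n)=\int\psi(\x\cdot\y)R_n(\x\cdot\y)\,d\mu^*(\y),\qquad
(\psi*\nu)(\x)=\int\psi(\x\cdot\y)\,d\nu(\y),\qquad \psi*g=\psi*(g\mu^*).
$$
Then $\psi=\sum_n\hat\psi(n)d_nR_n$ in the weighted $L^2$ space, and $g\mapsto\psi*g$ acts on $\HH_n$ as multiplication by $\hat\psi(n)$.

We need the classical bounds \cite[Theorems~7.32.1 and~7.32.2]{szego}
\begin{equation}\label{Rbd}
|R_n(t)|\le1\quad(|t|\le1),\qquad |R_n(t)|\le c(n+1)^{-\lambda}\quad(|t|\le1/2),
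\end{equation}
and the recurrence relation $2(n+\lambda)tR_n=(n+2\lambda)R_{n+1}+nR_{n-1}$, $n\ge1$ \cite[(4.7.17)]{szego}. (For $q=1$, all three are immediate from $R_n(\cos\theta)=\cos n\theta$.) In terms of coefficients, the recurrence reads
\begin{equation}\label{rec}
2\,\widehat{t\psi}(n)=(1+\kappa_n)\hat\psi(n+1)+(1-\kappa_n)\hat\psi(n-1),\qquad \kappa_n=\frac{\lambda}{n+\lambda},\quad n\ge1.
\end{equation}

\noindent\textbf{Constant convention.} The letter $c$ is a positive constant which may change at each appearance. It depends only on $q$ and on the data $s,\phi,h$ introduced below. The letters $L,M,N$ are positive integers.

\subsection{Regular measures on the sphere}

\begin{definition}
The \textbf{regularity norm} of a measure $\nu$ at scale $1/N$ is
$$
\tn\nu\tn_N=N^q\sup_{\x\in\Sph^q}|\nu|(\BB(\x,1/N)).
$$
We call $\nu$ a \textbf{quadrature measure of order $n$} if it agrees with $\mu^*$ on $\Pi_n$.
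\end{definition}

In the terminology of \cite{M}, these are $\tn\nu\tn_{R,1/N}$ and the MZ quadrature measures. Clearly $\tn\mu^*\tn_N\le c$. Since $cN^q$ caps of radius $1/N$ cover the sphere, every quadrature measure has $\tn\nu\tn_N\ge c$.

\subsection{Smoothness classes and operators}

As in \cite{M}, fix $h:[0,\infty)\to[0,1]$ with at least $q+2$ continuous derivatives, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $m$ be the even member of $\{q+1,q+2\}$, and write $\Delta a_n=a_{n+1}-a_n$.

\begin{definition}
A sequence $(a_n)_{n\ge0}$ has \textbf{type $(\alpha,k)$} if
$$
|\Delta^ja_n|\le c(n+1)^{-\alpha-j},\qquad n\ge0,\quad 0\le j\le k.
$$
If the sequence depends on $N$, the constant must not. An even function $\phi\in C[-1,1]$ belongs to $\mathcal A(s)$ if $b_\ell=(-1)^\ell\hat\phi(2\ell)$ has type $(s,m)$.
\end{definition}

The operator $\Delta$ takes type $(\alpha,k)$ to type $(\alpha+1,k-1)$. Shifting the index, with a zero inserted if necessary, preserves the type. By the Leibniz rule, a product of sequences of types $(\alpha,k)$ and $(\alpha',k)$ has type $(\alpha+\alpha',k)$. In \cite[Definition~3.3]{M}, $(\ell+1)^sb_\ell$ is required to have type $(0,k)$ for every $k$, so our class $\mathcal A(s)$ contains the class defined there.

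By the mean value theorem, $n\mapsto\kappa_{an+b}$ has type $(1,m)$ for fixed positive integers $a,b$. For fixed $a>0$, the sequence $h(an/N)$ has type $(0,m)$: its $j$-th difference is $O(N^{-j})$ and vanishes for $n\ge N/a$.

The operator $\D$ divides the $\HH_n$ component of a function by $\hat\phi(n)$ when $\hat\phi(n)\ne0$, and deletes it otherwise. The class $W^p_\phi$ consists of the functions $f$ with
$$
\D f\in L^p\quad\mbox{and}\quad f=\phi*\D f.
$$
(The identity, which is used throughout \cite{M}, says that $f$ has no component in $\HH_n$ when $\hat\phi(n)=0$.) Finally, let
$$
\Phi_N=\sum_{\ell\ge0}h(\ell/N)d_{2\ell}R_{2\ell},\qquad \sigma_N(\mu;f)=\Phi_N*(f\mu)\in\Pi_{2N}.
$$
If $\mu$ is a quadrature measure of order $4N$, for instance $\mu^*$, then
\begin{equation}\label{repro}
\sigma_N(\mu;V)=\Phi_N*V=V\qquad\mbox{for even }V\in\Pi_N.
\end{equation}

\section{Main results}\label{mainsect}

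From now on, $s>(q+1)/2$, $\phi\in\mathcal A(s)$, and $r=s-\lambda>1$. Mhaskar's network is
$$
G_N(\mu,\nu;f)(\x)=\int\phi(\x\cdot\y)\,\big(\D\sigma_N(\mu;f)\big)(\y)\,d\nu(\y).
$$
The measure $\mu$ describes how $f$ is observed. If $\nu$ has finite support, $G_N$ is a ZF network with centers in that support. For $N=2^n$, the following theorem gives assertions (i) and (ii).

\begin{theorem}\label{main}
Let $1\le p\le\infty$, $f\in W^p_\phi$, and let $\nu$ be a quadrature measure of order $4N$. Then
\begin{equation}\label{mainest}
\|f-G_N(\mu^*,\nu;f)\|_p\le cN^{-r}(1+\tn\nu\tn_N)\|\D f\|_p
\end{equation}
and
\begin{equation}\label{coefest}
\|\D\sigma_N(\mu^*;f)\|_{\nu;p}\le c\tn\nu\tn_N^{1/p}\|\D f\|_p.
\end{equation}
\end{theorem}

\begin{rem}\label{coefrem}
{\rm Assertion (ii) is the case $p=1$ of \eqref{coefest}. The factor $\tn\nu\tn_N$ is not displayed in \cite{M} and has to be understood as part of the constant there. Indeed, for $\phi(t)=|t|$ and $\D f=1$ the left side is $|\nu|(\Sph^q)$, which can be arbitrarily large for a signed quadrature measure. For positive quadrature measures of order $4N$ the factor can be dropped, since these satisfy $\tn\nu\tn_N\le c$ \cite[Theorem~5.8]{fm}.\qed}
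\end{rem}

Assertion (iii) is the inequality
\begin{equation}\label{false}
\|f-G_N(\mu,\nu;f)\|_\infty\le cN^{-r}\tn\mu\tn_N(1+\tn\nu\tn_N)\|\D f\|_\infty
\end{equation}
for quadrature measures $\mu,\nu$ of order $4N$, $N=2^n$. In \cite{M} it is said to follow in the same way as \eqref{mainest}. However, that argument commutes $\D$ with $\sigma_N(\mu^*;\cdot)$, and this cannot be done with $\sigma_N(\mu;\cdot)$. The next theorem shows that the gap cannot be closed. It concerns the case $\gamma=0$, $q=2$ of \cite[Corollary~4.1]{M}, where $s=5/2$ and $r=2$.

\begin{theorem}\label{counter}
Let $q=2$ and $\phi(t)=|t|$. For each $N$ divisible by $4$, there are quadrature measures $0\le\mu,\nu\le2\mu^*$ of order $4N$ and a nonzero $f\in\HH_{6N}$ such that
$$
\|f-G_N(\mu,\nu;f)\|_\infty\ge c\,\frac{N^{-3/2}}{\log N}\,\|\D f\|_\infty.
$$
In particular, \eqref{false} is false.
\end{theorem}

We replace \eqref{false} by the following statement.

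\begin{theorem}\label{sample}
Suppose also that $|\hat\phi(2\ell)|\ge c(\ell+1)^{-s}$ for all $\ell\ge0$. Let $f\in W^\infty_\phi$, $M\ge N$, and let $\mu$ and $\nu$ be quadrature measures of orders $4N$ and $4M$ respectively. Then
$$
\|f-G_N(\mu,\nu;f)\|_\infty\le c\tn\mu\tn_N\left(N^{-r}+M^{1/2-r}\tn\nu\tn_M\right)\|\D f\|_\infty.
$$
\end{theorem}

\begin{rem}
{\rm For $M=N$ the rate is $N^{1/2-r}$, and Theorem~\ref{counter} shows that this exponent cannot be improved in general. For $M\ge N^{2r/(2r-1)}$, the same samples give the rate $N^{-r}$.\qed}
\end{rem}

\begin{rem}
{\rm Let $\phi(t)=|t|^{2\gamma+1}$, where $2\gamma+1>0$ is not an even integer. By \cite[Proposition~A.1]{M}, $b_\ell$ is a nonzero constant times $\Gamma(\ell-\gamma-1/2)/\Gamma(\ell+\gamma+q/2+1)$. Hence Theorems~\ref{main} and~\ref{sample} both apply, with $r=2\gamma+2$.\qed}
\end{rem}

\section{Technical preparation}\label{prepsect}

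Define
$$
Q_N=\sum_{n\ge0}h(n/N)\hat\phi(n)d_nR_n,\qquad e_N=\phi-Q_N,\qquad K_N=\sum_{n\ge0}h\big(n/(2N)\big)d_nR_n.
$$
Thus $Q_N$ is an even polynomial of degree less than $N$, and $\Phi_N(t)=\frac12(K_N(t)+K_N(-t))$.

\begin{lemma}\label{pointlemma}
For $|t|\le1$ and $0\le\theta\le\pi$,
\begin{align}
|e_N(t)|&\le cN^{1-r}(1+N|t|)^{-2},\label{eest}\\
|K_N(\cos\theta)|&\le cN^q(1+N\theta)^{-q-1}.\label{Kest}
\end{align}
\end{lemma}

\begin{Proof}
Each $e_N$ and $K_N$ is bounded, so we may assume that $N>4m$.

Let $0\le j\le m$. Since $\hat e_N(n)=0$ for $n\le N/2$, the function $t^je_N$ is orthogonal to all polynomials of degree at most $N/4$. It also has the parity of $j$. So its nonzero coefficients have indices $2\ell+j>N/4$, with $\ell\ge0$. Write
$$
\widehat{t^je_N}(2\ell+j)=(-1)^\ell a^{(j)}_\ell,\qquad \ell\ge0.
$$
The sequence $a^{(0)}_\ell=(1-h(2\ell/N))b_\ell$ has type $(s,m)$, and \eqref{rec} with $n=2\ell+j+1$ gives
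$$
2a^{(j+1)}_\ell=-\Delta a^{(j)}_\ell-\kappa_{2\ell+j+1}\big(a^{(j)}_\ell+a^{(j)}_{\ell+1}\big).
$$
By induction, $a^{(j)}$ has type $(s+j,m-j)$. Therefore
\begin{equation}\label{termwise}
|t^je_N(t)|\le c\sum_{n>N/4}n^{-s-j}d_n|R_n(t)|\le c\sum_{n>N/4}n^{\lambda-r-j}|R_n(t)|.
\end{equation}
This is valid on any interval where the last series converges uniformly, since the expansion of the continuous function $t^je_N$ converges to it in weighted $L^2$.

For $|t|\le1/2$, \eqref{Rbd} and $r>1$ bound the right side of \eqref{termwise} by $cN^{1-r-j}$. The cases $j=0$ and $j=2$ give \eqref{eest}. For $|t|>1/2$, take $j=m\ge\lambda+2$ and use $|R_n|\le1$. This gives $|e_N(t)|\le cN^{-1-r}$, which is \eqref{eest} again.

For \eqref{Kest}, we rewrite \eqref{rec} with $a_n=\hat\psi(n)$ as
$$
2\,\widehat{(t-1)\psi}(n)=\Delta^2a_{n-1}+\kappa_n(\Delta a_{n-1}+\Delta a_n),\qquad n\ge1.
$$
Also $\widehat{(t-1)\psi}(0)=\Delta a_0$, since $R_1=t$. The coefficients of $K_N$ have type $(0,m)$ and equal $1$ for $n\le N$. By induction, for $1\le j\le m/2$ those of $(t-1)^jK_N$ vanish for $n\le N-j$ and have type $(2j,m-2j)$. As $m\ge q+1$, we obtain
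$$
(1-t)^{m/2}|K_N(t)|\le c\sum_{n>N/2}n^{q-1-m}\le cN^{q-m}.
$$
Together with $|K_N|\le\sum_{n<2N}d_n\le cN^q$ and $1-\cos\theta\ge2\theta^2/\pi^2$, this proves \eqref{Kest}.
\end{Proof}

The second lemma is Schur's test for these kernels.

\begin{lemma}\label{oplemma}
Let $\psi$ be either $N^re_N$ or $\Phi_N$. For all measures $\tau,\nu$, all $1\le p\le\infty$, and all $g\in L^p(|\nu|)$,
\begin{gather}
\sup_{\x\in\Sph^q}\int|\psi(\x\cdot\y)|\,d|\nu|(\y)\le c\tn\nu\tn_N,\label{row}\\
\|\psi*(g\nu)\|_{\tau;p}\le c\tn\tau\tn_N^{1/p}\tn\nu\tn_N^{1/p'}\|g\|_{\nu;p}.\label{schur}
\end{gather}
\end{lemma}

\begin{Proof}
Let $W(\y)$ be $N(1+N|\x\cdot\y|)^{-2}$ or $N^q(1+N\rho(\pm\x,\y))^{-q-1}$. In polar coordinates about $\pm\x$, the integral $\int W\,d\mu^*$ is at most a constant times
$$
\int_0^\pi\frac{N\,d\theta}{(1+N|\cos\theta|)^2}\le c\qquad\mbox{or}\qquad
\int_0^\pi\frac{N^q\theta^{q-1}\,d\theta}{(1+N\theta)^{q+1}}\le c.
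$$
Moreover, $W(\y)\le cW(\z)$ when $\rho(\y,\z)\le1/N$. Averaging over $\z\in\BB(\y,1/N)$ and using Fubini's theorem, we get
$$
\int W\,d|\nu|\le cN^q\int W(\z)\,|\nu|(\BB(\z,1/N))\,d\mu^*(\z)\le c\tn\nu\tn_N.
$$
By Lemma~\ref{pointlemma}, this proves \eqref{row}, and hence \eqref{schur} for $p=\infty$. For $p<\infty$, H\"older's inequality gives
$$
|\psi*(g\nu)(\x)|^p\le(c\tn\nu\tn_N)^{p-1}\int|\psi(\x\cdot\y)|\,|g(\y)|^p\,d|\nu|(\y).
$$
Integrate with respect to $|\tau|$ and apply \eqref{row} to $\tau$.
\end{Proof}

\section{Proofs of Theorems~\ref{main} and~\ref{sample}}\label{proofsect}

\subsection{Proof of Theorem~\ref{main}}\label{proof1sect}

Let $F=\D f$ and $P=\D\sigma_N(\mu^*;f)=\Phi_N*F\in\Pi_{2N}$. By \eqref{schur},
$$
\|P\|_{\nu;p}\le c\tn\nu\tn_N^{1/p}\|F\|_p,
$$
which is \eqref{coefest}. Since $Q_N(\x\cdot\y)P(\y)$ has degree at most $3N$ in $\y$, the quadrature property and \eqref{repro} give
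$$
Q_N*(P\nu)=Q_N*P=\Phi_N*(Q_N*F)=Q_N*F.
$$
Consequently,
$$
f-G_N(\mu^*,\nu;f)=\phi*F-\phi*(P\nu)=e_N*F-e_N*(P\nu).
$$
By \eqref{schur} and \eqref{coefest}, the $L^p$ norm of the right side is at most
$$
cN^{-r}\big(\|F\|_p+\tn\nu\tn_N^{1/p'}\|P\|_{\nu;p}\big)\le cN^{-r}(1+\tn\nu\tn_N)\|F\|_p.
$$
This is \eqref{mainest}.\qed

\subsection{Proof of Theorem~\ref{sample}}

Let $F=\D f$, $g=e_N*F$, $\tau=\mu^*-\nu$, and now $P=\D\sigma_N(\mu;f)$. No $\hat\phi(2\ell)$ vanishes, so $\phi*P=\sigma_N(\mu;f)$. The even polynomial $f-g=Q_N*F$ is reproduced by $\sigma_N(\mu;\cdot)$, and $Q_M*(P\tau)=0$ by the quadrature property. Hence
\begin{equation}\label{split}
f-G_N(\mu,\nu;f)=\big(g-\sigma_N(\mu;g)\big)+e_M*(P\tau).
\end{equation}
By \eqref{schur} and $\tn\mu\tn_N\ge c$, the first term is bounded by $cN^{-r}\tn\mu\tn_N\|F\|_\infty$.

For the second term we use $L^2$ norms. If $V\in\Pi_L$ is even, then $V=\Phi_L*V$. So \eqref{schur} gives, for any measure $\eta$ and any positive integer $L'\le L$,
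\begin{equation}\label{mz}
\|V\|_{\eta;2}^2\le c\tn\eta\tn_L\|V\|_2^2\le c(L/L')^q\tn\eta\tn_{L'}\|V\|_2^2.
\end{equation}
By \eqref{eest} and \eqref{row}, $\int e_M(\x\cdot\y)^2\,d|\tau|(\y)\le cM^{1-2r}\tn\tau\tn_M$. Also $\tn\tau\tn_M\le c\tn\nu\tn_M$. The Schwarz inequality and \eqref{mz}, with $L=2M$ and $L'=M$, therefore yield
$$
\|e_M*(P\tau)\|_\infty\le cM^{1/2-r}\tn\nu\tn_M\|P\|_2.
$$

It remains to show that $\|P\|_2\le c\tn\mu\tn_N\|F\|_2$. Let $f_0$ be the orthogonal projection of $f$ onto $\Pi_N$. For $j\ge1$, let $f_j$ be its projection onto the degrees in $(2^{j-1}N,2^jN]$, so that $\|f_j\|_2\le c(2^jN)^{-s}\|F\|_2$. The addition formula and the Schwarz inequality give
\begin{equation}\label{nik}
\|V\|_\infty^2\le(\dim\Pi_n)\|V\|_2^2,\qquad V\in\Pi_n.
\end{equation}
Since $s>q/2$, it follows that $\sum_jf_j$ converges to $f$ uniformly. By \eqref{mz},
$$
\|f-f_0\|_{\mu;2}\le c\tn\mu\tn_N^{1/2}\sum_{j\ge1}2^{jq/2}(2^jN)^{-s}\|F\|_2\le cN^{-s}\tn\mu\tn_N^{1/2}\|F\|_2.
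$$
Now $P=\D f_0+\D\sigma_N(\mu;f-f_0)$ by \eqref{repro}, and by hypothesis $\D$ has $L^2$ norm at most $cN^s$ on $\Pi_{2N}$. Using \eqref{schur} once more,
$$
\|P\|_2\le\|F\|_2+cN^s\tn\mu\tn_N^{1/2}\|f-f_0\|_{\mu;2}\le c\tn\mu\tn_N\|F\|_2.
$$
As $\|F\|_2\le\|F\|_\infty$, the theorem follows from \eqref{split}.\qed

\appendix
\section{Appendix: The counterexample}

Here we prove Theorem~\ref{counter}. The measure $\mu$ will alias a harmonic of high degree to a polynomial of low degree. The operator $\D$ magnifies this polynomial along an equator, and $\nu$ detects it there.

Let $q=2$, $\phi(t)=|t|$ and $N=4k$. Integration by parts in Legendre's equation gives $\hat\phi(n)=\int_0^1tR_n(t)\,dt=-R_n(0)/((n-1)(n+2))$ for even $n$. Since $|R_n(0)|=2^{-n}\binom{n}{n/2}$, we have $\hat\phi(n)\ne0$ for even $n$, and $|\hat\phi(6N)|\ge cN^{-5/2}$.

Let $\mathcal U$ be the space of real continuous functions orthogonal to $\Pi_{4N}$. If $u,v\in\mathcal U$ and $|u|,|v|\le1$, then $\mu=(1+u)\mu^*$ and $\nu=(1+v)\mu^*$ are quadrature measures of order $4N$ lying between $0$ and $2\mu^*$. Let $\mathcal E$ be the supremum of $\|f-G_N(\mu,\nu;f)\|_\infty/\|\D f\|_\infty$ over these measures and all nonzero $f\in\HH_{6N}$. We must show that $\mathcal E\ge cN^{-3/2}/\log N$.

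\medskip\noindent\textbf{Step 1.} We claim that for every even $P\in\Pi_N$ and every $v\in\mathcal U$ with $|v|\le1$,
\begin{equation}\label{test}
\left|\int|y_3|\,vP\,d\mu^*\right|\le c\,\mathcal E\,N^{5/2}(\log N)\|\phi*P\|_\infty.
\end{equation}
Put $\Lambda(g)=\int|y_3|\,v\,\D(\Phi_N*g)\,d\mu^*$. Let $Y\in\HH_{6N}$ and $\mu=(1+u)\mu^*$ as above. Then $\sigma_N(\mu;Y)=\Phi_N*(uY)$. So at the point $(0,0,1)$, the two networks $G_N(\mu,(1\pm v)\mu^*;Y)$ differ by $2\Lambda(uY)$. Each is within $\mathcal E\|\D Y\|_\infty$ of $Y$. By homogeneity in $u$,
$$
|\Lambda(uY)|\le c\,\mathcal E\,N^{5/2}\|u\|_\infty\|Y\|_\infty,\qquad u\in\mathcal U.
$$
Let $w=\phi*P\in\Pi_N$. Then $wY\in\mathcal U$, because $Y$ is orthogonal to $\Pi_{5N}$. Thus
\begin{equation}\label{quadratic}
|\Lambda(wY^2)|\le c\,\mathcal E\,N^{5/2}\|w\|_\infty\|Y\|_\infty^2.
\end{equation}

Now choose $Y$ at random, with independent centered Gaussian coordinates of variance $1/d_{6N}$ in a real orthonormal basis of $\HH_{6N}$. By the addition formula, each $Y(\y)$ is a standard Gaussian variable. Hence
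$$
\EE\,\Lambda(wY^2)=\Lambda(w)=\int|y_3|\,vP\,d\mu^*.
$$
The supremum of $Y$ satisfies a familiar bound of Salem--Zygmund type \cite{sz}. Indeed, \eqref{nik} applied to $Y^j$ gives $\EE\|Y\|_\infty^{2j}\le(6Nj+1)^2(2j)^j$. Jensen's inequality with $j=\lceil\log N\rceil$ then gives $\EE\|Y\|_\infty^2\le c\log N$. Taking expectations in \eqref{quadratic} proves \eqref{test}.

\medskip\noindent\textbf{Step 2.} We choose $P$ and $v$. Write $\y=(\cos\beta\cos\omega,\cos\beta\sin\omega,\sin\beta)$ with $|\beta|\le\pi/2$, so that $d\mu^*=(4\pi)^{-1}\cos\beta\,d\beta\,d\omega$. Let $L=6N+1$ and
$$
C=\mathrm{Re}\,(y_1+iy_2)^{2k}=\cos^{2k}\!\beta\,\cos2k\omega,\qquad
J=\left(\frac{\sin k\beta}{k\sin\beta}\right)^2=\frac1k\sum_{|j|<k}\left(1-\frac{|j|}k\right)e^{2ij\beta},
$$
$$
P=CJ,\qquad v=C\cos L\beta.
$$
The Fej\'er kernel $J$ is an even polynomial of degree $2k-2$ in $y_3$. So $P$ is even and lies in $\Pi_N$. Clearly $v$ is continuous and $|v|\le1$.

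To see that $v\in\mathcal U$, let $V\in\Pi_{4N}$. The mean of $CV$ over $\omega$ is a polynomial in $\sin\beta$ of degree at most $5N$. Its odd part contributes nothing to $\int vV\,d\mu^*$. Its even part, multiplied by $\cos\beta$, is a combination of the functions $\cos n\beta$ with $n$ odd and $1\le n<L$. These are orthogonal to $\cos L\beta$ on $[-\pi/2,\pi/2]$.

\medskip\noindent\textbf{Step 3.} We estimate the two sides of \eqref{test}. For fixed $\x$ and $\beta$, the function $\omega\mapsto|\x\cdot\y|$ has the form $|a+b\cos(\omega-\omega_0)|$ with $|b|\le1$. It is Lipschitz, and its derivative has variation at most $8$ over a period. Two integrations by parts give $|\int_0^{2\pi}|\x\cdot\y|\cos2k\omega\,d\omega|\le2/k^2$. Since $J\ge0$ and $\int_{-\pi/2}^{\pi/2}J\,d\beta=\pi/k$,
\begin{equation}\label{small}
\|\phi*P\|_\infty\le\frac1{2k^3}=\frac{32}{N^3}.
\end{equation}
On the other hand, $J\cos^{4k}\beta=\sum_{|j|<3k}\alpha_je^{2ij\beta}$ with $\alpha_j=\alpha_{-j}\ge0$ and $\sum_j\alpha_j=1$. Each $L+2j$ is odd and lies in $[4N,8N]$. Therefore
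\begin{equation}\label{large}
\int|y_3|\,vP\,d\mu^*=\frac14\sum_j\alpha_j\int_0^{\pi/2}\sin2\beta\,\cos(L+2j)\beta\,d\beta
=-\frac12\sum_j\frac{\alpha_j}{(L+2j)^2-4}\le-\frac1{128N^2}.
\end{equation}
Inserting \eqref{small} and \eqref{large} into \eqref{test} gives $\mathcal E\ge cN^{-3/2}/\log N$.\qed

\begin{rem}
{\rm The measures in Theorem~\ref{counter} can be replaced by positive measures with $O(N^2)$ atoms. By Carath\'eodory's theorem, we may first replace $\mu$ by such a measure with the same integrals on $\Pi_{8N}$. This does not change $\sigma_N(\mu;f)$. We may then replace $\nu$, keeping its integrals on $\Pi_{4N}$ and the value of the network at a point of maximal error. The regularity norms remain bounded, by the result quoted in Remark~\ref{coefrem}. So \eqref{false} also fails for finite networks computed from finitely many samples.\qed}
\end{rem}

\end{document}
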